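\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp Joint-Independence Thresholds]
{Sharp Joint-Independence Thresholds for Nested Complex Wishart Extremes}
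\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda_n$ be the largest squared singular value of the $M_n\times n$ corner of one complex Gaussian array, where $M_n$ is nondecreasing, has bounded increments, and satisfies $M_n/n\to\gamma\in(0,\infty)$. Rare events at two levels of order $N$ are known to decorrelate at separation $N^{2/3+\epsilon}$. We determine when this extends to many levels at once. For sets of large levels separated on that scale, we compute, up to $o(1)$, the total variation distance between the joint law and the product of its marginals. The answer involves the Fisher information of the Tracy--Widom law. For an arithmetic grid filling a macroscopic window, the distance tends to $0$ exactly when the spacing is $\gg N^{11/15}$, and to $1$ exactly when it is $\ll N^{11/15}$. Along the levels $\lfloor j^\alpha\rfloor$, the joint law is absolutely continuous with respect to the product law for $\alpha>15/4$ and singular for $1\leq\alpha\leq15/4$. For tail events of probability $N^{-\kappa+o(1)}$ with $0<\kappa<1$, the product-scale upper bound holds for the intersection over the whole grid exactly when the spacing is $\gg N^{7/9}(\log N)^{2/9}$ (upper tails) or $\gg N^{7/9}(\log N)^{4/9}$ (lower tails). The proofs write the likelihood ratio as a single determinant whose blocks are independent under the product law.
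\end{abstract}

\maketitle

\section{Introduction and main results}

Almost-sure results for the extreme eigenvalues of nested random matrices rest on a decorrelation principle: two levels of order $N$ behave independently once they are much more than $N^{2/3}$ apart. This suggests that a window $[N,2N]$ holds about $N^{1/3}$ independent Tracy--Widom variables. Second-moment arguments test this picture only on pairs. We test it on the full joint law in the complex Wishart model. The residual correlations turn out to accumulate, and joint independence needs a larger power of $N$.

\subsection*{The model and the question}
Take independent standard complex Gaussian variables $(\xi_{rs})_{r,s\geq1}$ and positive integers $M_n$. Throughout the paper we assume
\begin{equation}\label{eq:path}
M_n/n\longrightarrow\gamma\in(0,\infty),
\qquad 0\leq M_{n+1}-M_n\leq K_0<\infty .
\end{equation}
Write $\Lambda_n$ for the largest squared singular value of $(\xi_{rs})_{r\leq M_n,\,s\leq n}$. Put $p_n=\min(M_n,n)$, $q_n=\max(M_n,n)$, and
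\[
\mu_n=\Bigl(\sqrt{p_n+\tfrac12}+\sqrt{q_n+\tfrac12}\Bigr)^2,
\qquad
\delta_n=\Bigl((p_n+\tfrac12)^{-1/2}+(q_n+\tfrac12)^{-1/2}\Bigr)^{2/3}.
\]
With $\sigma_n=\sqrt{\mu_n\delta_n}$, the variable $\chi_n=(\Lambda_n-\mu_n)/\sigma_n$ converges in law to the GUE Tracy--Widom distribution \cite{EK}. We write $F_n,f_n$ for the distribution function and density of $\chi_n$, and $F,f$ for those of the limit.

For $a,b>0$ and bounded deterministic shifts $y_n$, which may depend on $N$, consider
\[
H_n^+=\{\chi_n\geq a(\log n)^{2/3}+y_n\},
\qquad
H_n^-=\{\chi_n\leq-b(\log n)^{1/3}+y_n\}.
\]
These events have probabilities $n^{-\kappa_\pm+o(1)}$, where $\kappa_+=\frac43a^{3/2}$ and $\kappa_-=b^3/12$. For $\kappa_\pm<1/3$, Yang \cite[Theorem~1.1]{Y} proved the product-scale bound
\begin{equation}\label{eq:pair}
\Prob(H_n^\pm\cap H_m^\pm)\leq(1+o(1))\,\Prob(H_n^\pm)\Prob(H_m^\pm)
\end{equation}
for $N\leq n<m\leq(1+\eta_0)N$ with $m-n\geq N^{2/3+\epsilon}$, and applied it to grids with polynomially many such levels.

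We ask how far \eqref{eq:pair} extends from pairs to whole sets $\T$ of levels. Let $\Prob_\T$ be the law of $(\chi_n)_{n\in\T}$ and let $\Prob_\T^\otimes$ be the product of its marginals. The two quantities of interest are
\[
\Delta(\T)=\sup_A\abs{\Prob_\T(A)-\Prob_\T^\otimes(A)},
\qquad
\mathcal R^\pm(\T)=\frac{\Prob\bigl(\bigcap_{n\in\T}H_n^\pm\bigr)}{\prod_{n\in\T}\Prob(H_n^\pm)} .
\]

\subsection*{Coupling strength and accumulated correlation}
For $n<m$ define
\begin{equation}\label{eq:c}
c_{nm}=c_{mn}=\delta_n\delta_m\frac{\theta}{(1-\theta)^2},
\qquad \theta=\sqrt{\frac{nM_n}{mM_m}},
\end{equation}
and set $c_{nn}=0$. By \eqref{eq:path}, $\theta\asymp n/m$ and $1-\theta\asymp(m-n)/m$. Hence
\begin{equation}\label{eq:c-order}
c_{nm}\asymp\frac{(nm)^{2/3}}{(m-n)^2}.
\end{equation}
When $m/n\to1$, one has $c_{nm}\sim\tau^{-2}$, where $\tau$ is the Airy time between the two levels. Put
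\[
S_r(\T)=\sum_{n,m\in\T,\ n<m}c_{nm}^r\quad(r=1,2),
\qquad
\cI=\int_\R\frac{f'(s)^2}{f(s)}\dd s\in(0,\infty).
\]

The following heuristic explains the exponents. At large separation $\tau$, the two-time distribution function of the Airy process is
\[
F(s)F(t)+\tau^{-2}f(s)f(t)+O(\tau^{-4}),
\]
see \cite{AvM,Widom,ST}. So a pair of levels should contribute $c_{nm}$ times the product of the two scores $f'/f$ to the log-likelihood ratio. Typical scores are centered, and the total then has variance $\cI^2S_2$. If every level is forced into the same tail, the contributions share a sign and the total is governed by $S_1$. For a grid of spacing $h=o(N)$ in $[N,2N]$,
\[
S_2\asymp N^{11/3}h^{-5},\qquad S_1\asymp N^{7/3}h^{-3}.
\]
These are of order one at $h=N^{11/15}$ and $h=N^{7/9}$, respectively.

\subsection*{Relation to previous work and proof strategy}
The $N^{2/3}$ window goes back to Forrester and Nagao \cite{FN}. Decorrelation of two tail events was proved for GUE minors by Paquette and Zeitouni \cite{PZ}, at the product scale for Wigner minors by Bao, Cipolloni, Erd\H{o}s, Henheik and Kolupaiev \cite[Proposition~2.2]{BCEHK}, and in the present model in \cite{Y}. See \cite{BX,Y2} for related work on $\beta$-corners and on sample covariance matrices.

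The closest many-level statement we know is due to Baslingker, Basu, Bhattacharjee and Krishnapur \cite[Proposition~1.7]{BBBKb}. They couple the largest eigenvalues of the GUE minors of sizes $\lfloor j^{3+\epsilon}\rfloor$ to independent variables, with errors that are small on the fluctuation scale. Such a coupling does not control total variation. Corollary~\ref{cor:power} implies that, in the Wishart model, no coupling with independent copies of the marginals along $\lfloor j^\alpha\rfloor$ is eventually exact when $1\leq\alpha\leq15/4$.

From \cite{Y} we use the transition densities of the spectral chain and the one-level estimates listed in Section~\ref{sec:inputs}. We factor the one-level gap determinants out of the joint one, as is done for two levels in \cite{Widom,Y}. Each level then enters through a matrix whose derivative in the wall position has rank one, a fact familiar from Tracy and Widom \cite{TW}. The new step is to deduce that the joint \emph{density}, divided by the product of the marginal densities, is again a single determinant. Under the product law its blocks are independent and almost centered. In its trace expansion, the second-order term is asymptotically Gaussian, the fourth-order term concentrates at minus half the variance, and the other terms are negligible. To identify the variance we use log-concavity of the law of the largest eigenvalue, a property studied by Baslingker and Krishnapur \cite{BK}.

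\subsection*{Main results}
Call a set of positive integers \emph{$\epsilon$-separated} if $m-n\geq n^{2/3+\epsilon}$ for all $n<m$ in it. Let $\Phi$ be the standard normal distribution function, with $\Phi(\infty)=1$.

\begin{thm}[Total variation profile]\label{thm:tv}
Assume \eqref{eq:path} and fix $\epsilon>0$. As $N\to\infty$, uniformly over all nonempty $\epsilon$-separated sets $\T\subseteq[N,\infty)$, finite or infinite,
\begin{equation}\label{eq:tv}
\Delta(\T)=2\Phi\Bigl(\tfrac12\,\cI\sqrt{S_2(\T)}\Bigr)-1+o(1).
\end{equation}
Moreover, suppose that an infinite set $\T$ is $\epsilon$-separated after removal of finitely many levels. Then $\Prob_\T\ll\Prob_\T^\otimes$ if $S_2(\T)<\infty$, and $\Prob_\T\perp\Prob_\T^\otimes$ if $S_2(\T)=\infty$.
\end{thm}

The last assertion is an analogue of Kakutani's dichotomy for product measures.

\begin{thm}[Many-level product scale]\label{thm:product}
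Assume \eqref{eq:path}. Fix $\epsilon>0$, $w>1$, a bound on the shifts, and $a,b>0$ with $\kappa_\pm<1$. For nonempty $\epsilon$-separated sets $\T_N\subseteq[N,wN]$, put
\[
\lambda_N^+=4a(\log N)^{2/3}S_1(\T_N),
\qquad
\lambda_N^-=\frac{b^4}{16}(\log N)^{4/3}S_1(\T_N).
\]
For either sign, if $\lambda_N^\pm\to\lambda\in[0,\infty]$, then $\mathcal R^\pm(\T_N)\to\ee^\lambda$.
\end{thm}

For arithmetic grids and power sequences no separation hypothesis is needed.

\begin{cor}[Arithmetic grids]\label{cor:grid}
Assume \eqref{eq:path} and fix $w>1$. Let $h=h_N$ be any positive integers, and let $\T_N=\{N,N+h,N+2h,\ldots\}\cap[N,wN]$.
\begin{enumerate}
\item $\Delta(\T_N)\to0$ if and only if $h/N^{11/15}\to\infty$, and $\Delta(\T_N)\to1$ if and only if $h/N^{11/15}\to0$. If $M_n=\gamma n+O(1)$ and $h/N^{11/15}\to t\in(0,\infty)$, then \eqref{eq:tv} holds with
\[
S_2(\T_N)\longrightarrow\frac{\pi^4}{330}\,(1+\gamma^{-1/2})^{8/3}\,(w^{11/3}-1)\,t^{-5}.
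\]
\item For $\kappa_\pm<1$ and bounded shifts,
\begin{align*}
\mathcal R^+(\T_N)\leq1+o(1)&\iff h\big/\bigl(N^{7/9}(\log N)^{2/9}\bigr)\to\infty,\\
\mathcal R^-(\T_N)\leq1+o(1)&\iff h\big/\bigl(N^{7/9}(\log N)^{4/9}\bigr)\to\infty.
\end{align*}
\end{enumerate}
\end{cor}

\begin{cor}[Power sequences]\label{cor:power}
Assume \eqref{eq:path} and let $\T=\{\lfloor j^\alpha\rfloor:j\geq j_0\}$ with $\alpha\geq1$ and $j_0\geq1$. Then $\Prob_\T\ll\Prob_\T^\otimes$ if $\alpha>15/4$, and $\Prob_\T\perp\Prob_\T^\otimes$ if $\alpha\leq15/4$.
\end{cor}

Uneven spacing does not help. By \eqref{eq:c-order} and Jensen's inequality for consecutive gaps, any $k$ levels in $[N,wN]$ have $S_2\geq c(k-1)^5N^{-4/3}$. An $\epsilon$-separated set in this window can therefore be asymptotically independent only if it has $o(N^{4/15})$ elements.

The grids of \cite[Corollary~3.8]{Y} have $\lfloor N^\vartheta\rfloor$ points at spacing $\lceil N^{2/3+\epsilon}\rceil$, where $\vartheta>0$ and $\vartheta+\epsilon<1/3$. For them $S_r\asymp N^{\vartheta-2r\epsilon}$. They are thus asymptotically independent exactly when $\vartheta<4\epsilon$, and \eqref{eq:pair} extends to the full intersection exactly when $\vartheta<2\epsilon$. All of our results concern complex Gaussian entries; we make no universality claim.

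Section~\ref{sec:exact} contains the exact formulas. Section~\ref{sec:edge} proves the edge estimates and constructs the likelihood determinant. Section~\ref{sec:proofs} proves the results above. Appendix~\ref{app:kernel} derives the multi-level kernel.

\section{Multi-level kernels and response matrices}\label{sec:exact}

\emph{Goal.} We separate the dependence between levels from the behavior of each level. \emph{Obstacle.} The number of levels and the ratios between them are unbounded. \emph{Mechanism.} In Laguerre modes every cross block of the kernel is diagonal. \emph{Output.} We obtain deterministic cross coefficients with explicit sums, and one response matrix for each level.

Decreasing $\epsilon$ weakens the separation hypothesis, so we assume $\epsilon\leq1/6$. Constants may depend on $(M_n)$ and on the fixed parameters, but never on $\T$. Put
\[
\eta=\epsilon/20,\qquad
\omega_n(k)=\bigl(1+\abs k\,n^{-1/3+\epsilon}\bigr)^{J},\qquad J=\lceil2/\epsilon\rceil .
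\]

\subsection{The kernel in Laguerre modes}
For integers $0\leq r\leq s$, let
\[
\psi_{r,s}(x)=\psi_{s,r}(x)=(-1)^r\sqrt{r!/s!}\;\ee^{-x/2}x^{(s-r)/2}L_r^{(s-r)}(x).
\]
Up to phases, these are Hermite matrix entries of a unitary phase-space translation, so $\abs{\psi_{r,s}}\leq1$; see \cite[Section~1.9]{Folland}. At level $n$, the functions
\[
\varphi_{n,k}(s)=\sqrt{\sigma_n}\,\psi_{M_n+k,\,n+k}(\mu_n+\sigma_ns),\qquad k\geq-p_n,
\]
are orthonormal. For $n<m$ put
\[
\theta_j=\sqrt{\frac{(n+j)(M_n+j)}{(m+j)(M_m+j)}},
\]
so that $\theta_0$ is the number $\theta$ in \eqref{eq:c}. Define
\begin{equation}\label{eq:D}
\begin{aligned}
D_{nm}(k)&=-\sqrt\theta\;\theta_1\cdots\theta_k&&(k\geq0),\\
D_{mn}(-1-k)&=\sqrt\theta\;\theta_{-1}\cdots\theta_{-k}&&(0\leq k<p_n),
\end{aligned}
\end{equation}
and let all other values be zero.

\begin{prop}[Multi-level spectral form]\label{prop:kernel}
Let $\T$ be a finite set of levels with mutual distances at least $3$. The rescaled positive squared singular values at these levels form a determinantal process with blocks
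\[
K_{nn}=\sum_{k<0}\varphi_{n,k}\otimes\varphi_{n,k},
\qquad
K_{nm}=\sum_kD_{nm}(k)\,\varphi_{n,k}\otimes\varphi_{m,k}\quad(n\neq m).
\]
The series converge uniformly and in trace norm.
\end{prop}

For two levels this is \cite[Theorem~2.16]{Y}, up to a constant gauge. The general case is proved in Appendix~\ref{app:kernel}.

\begin{lem}[Coefficient sums]\label{lem:sums}
Let $n$ be large and $m-n\geq n^{2/3+\epsilon}$. For $D=D_{nm}$ and for $D=D_{mn}$,
\[
\sum_k\abs{D(k)}=\frac{\sqrt\theta}{1-\theta}\bigl(1+O(n^{-2/3})\bigr),
\qquad
\sum_k\abs{D(k)}\,\omega_n(k)\omega_m(k)\leq\frac{C\sqrt\theta}{1-\theta}.
\]
\end{lem}

\begin{proof}
Write $p=p_n$, $\rho_j=-\log\theta_j$, and $\rho=\rho_0$. Then $\rho\geq1-\theta\geq cn^{-1/3+\epsilon}$. Concavity of $\log(1+x)$ gives
\[
\frac{p}{p+j}\,\rho\leq\rho_j\leq\rho\quad(j\geq0),
\qquad
\rho\leq\rho_{-j}\leq\frac p{p-j}\,\rho\quad(0\leq j<p).
\]
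Let $\pi_k$ be either of the products $\theta_{\pm1}\cdots\theta_{\pm k}$. For $k\leq p/2$ we obtain
\[
\pi_k\leq\ee^{-\rho k/2},
\qquad
\abs{\pi_k-\theta^k}\leq\frac{2\rho k^2}{p}\,\ee^{-\rho k/2}.
\]
The second bound sums to at most $C/(p\rho^2)\leq Cn^{-2/3}/(1-\theta)$. Since $\omega_m\leq\omega_n$ and $n^{-1/3+\epsilon}\leq C\min(\rho,1)$, the first bound has weighted sum at most $C(1+1/\rho)\leq C/(1-\theta)$.

For $k>p/2$, both $\pi_k$ and $\theta^k$ are at most $(1+k/(p+1))^{-\rho p}$. Because $\rho p\geq cn^{2/3}$, this range contributes $O(\ee^{-cn^{2/3}})$, with or without the polynomial weights.
\end{proof}

\subsection{One-level response matrices}
Fix a level $n$ and a wall $s>-\mu_n/\sigma_n$, and drop $n$ from $\varphi_{n,k}$. Let $A_s$ be the inverse of $I-K_{nn}$ on $L^2(s,\infty)$. With inner products taken in that space, define
\[
R_n(s)_{kl}=\langle\varphi_k,A_s\varphi_l\rangle,
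\qquad
u_k(s)=\varphi_k(s)+\langle K_{nn}(s,\cdot),A_s\varphi_k\rangle,
\]
\[
Q_n(s)=\frac{(F_nR_n)'(s)}{f_n(s)},
\qquad
\ell_n(s)=\frac{\mu_n+\sigma_ns}{\sigma_n\delta_n\sqrt{nM_n}} .
\]
The definitions give $\ell_n(s)=1+O(n^{-2/3}(1+\abs s))$ and $\ell_n'=O(n^{-2/3})$.

\begin{lem}[Exact response identities]\label{lem:exact}
One has
\begin{equation}\label{eq:rank-one}
R_n'=-uu^{\mathsf T},
\qquad
\frac{f_n(s)}{F_n(s)}\geq K_{nn}(s,s),
\end{equation}
\begin{equation}\label{eq:score}
(R_n)_{0,-1}=\delta_n\,\frac{\ell_nf_n}{F_n},
\qquad
(Q_n)_{0,-1}=\delta_n\,\frac{(\ell_nf_n)'}{f_n}.
\end{equation}
\end{lem}

\begin{proof}
Keep the modes $k\leq L$, where $L\geq0$ is arbitrary. Let $G$ be their Gram matrix on $(s,\infty)$, let $\Pi$ project onto the negative indices, and put $\varphi=(\varphi_k(s))_k$. Then
\begin{equation}\label{eq:gram}
F_n=\det(I-\Pi G),\qquad R_n=G(I-\Pi G)^{-1},\qquad u=(I-G\Pi)^{-1}\varphi .
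\end{equation}
Since $G'=-\varphi\varphi^{\mathsf T}$, we get $R_n'=(I-G\Pi)^{-1}G'(I-\Pi G)^{-1}=-uu^{\mathsf T}$. Jacobi's formula gives
\[
f_n/F_n=(\Pi\varphi)^{\mathsf T}(I-\Pi G\Pi)^{-1}\Pi\varphi\geq\abs{\Pi\varphi}^2=K_{nn}(s,s).
\]

Next, $F_n$ is the determinant of $(I-G)_{k,l<0}$, the Gram matrix of the negative modes below $s$. Replace its row $k=-1$ by $(-G_{0l})_{l<0}$. By Cramer's rule the determinant becomes $-F_n\,(R_n)_{0,-1}$. By Andr\'eief's identity it also equals $\E[V;\chi_n\leq s]$. Here $V$ is the ratio of two Slater determinants of the eigenvalues: the denominator uses the negative modes, and in the numerator $\varphi_{-1}$ is replaced by $\varphi_0$.

The ratio $V$ is a symmetric polynomial of degree one with positive leading coefficient. By orthonormality it has mean $0$ and variance $1$. Hence $V=(X-nM_n)/\sqrt{nM_n}$, where $X$ is the trace of the Wishart matrix. Differentiating $\Prob(\Lambda_n\leq x)$ with respect to the common variance of the entries gives
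\[
\E[X-nM_n;\Lambda_n\leq x]=-x\,\frac{\mathrm d}{\mathrm dx}\Prob(\Lambda_n\leq x).
\]
Taking $x=\mu_n+\sigma_ns$ yields $F_n\,(R_n)_{0,-1}=\delta_n\ell_nf_n$, and \eqref{eq:score} follows.
\end{proof}

\section{Edge estimates and the likelihood determinant}\label{sec:edge}

\emph{Goal.} We express the joint law through a convergent expansion over closed walks on $\T$. \emph{Obstacle.} With polynomially many levels, some $\chi_n$ lie at logarithmic depth, where the resolvent is large or the density is small. \emph{Mechanism.} On a logarithmic window the response matrices are nearly constant across the relevant modes, and walk sums are controlled by nearest-neighbor gaps. \emph{Output.} The result is Proposition~\ref{prop:det}, with bounds that are uniform in $\T$.

\subsection{One-level estimates}\label{sec:inputs}
We use three known estimates. Write $x_+=\max(x,0)$ and fix $D_0<\infty$.

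\smallskip
\noindent\textbf{(E1)} Let $r,r'\asymp n$, and let $\mu,\sigma,\delta$ be the parameters of an $r\times r'$ rectangle. Uniformly for $x\geq-D_0(\log n)^{1/3}$,
\[
\abs{\sqrt{\sigma/\delta}\;\psi_{r,r'}(\mu+\sigma x)-\Ai(x)}\leq n^{-2/3+o(1)}\ee^{-x_+/4}.
\]
This is \cite[Propositions~3.2 and~3.3]{Y}, based on \cite{EK}.

\smallskip
\noindent\textbf{(E2)} Uniformly for $s\geq-D_0(\log n)^{1/3}$, one has $\norm{A_s}_\op\leq n^{o(1)}$. At the left endpoint this is proved in Step~3 of the proof of \cite[Theorem~1.1]{Y}, using \cite{Bothner}. The norm is nonincreasing in $s$.

\smallskip
\noindent\textbf{(E3)} If $n,t\to\infty$ with $t\leq\log n$, then
\[
-\log(1-F_n(t))\sim\tfrac43t^{3/2},\qquad-\log F_n(-t)\sim\tfrac1{12}t^3.
\]
This follows from \cite[Theorems~1.1, 1.3, 1.4 and~1.5]{BBBKa}. Passing from the normalization used there to ours changes $t$ by $O(n^{-1/3})$.

\smallskip
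Define the window
\[
W_n=\bigl[-(12\log n)^{1/3},\ (\tfrac34\log n)^{2/3}\bigr].
\]
By (E3), each of the two tails outside $W_n$ has probability $n^{-1+o(1)}$.

\begin{lem}[Scores and hazard rates]\label{lem:scores}
Put $\mathsf z_n=(\ell_nf_n)'/f_n$. Then
\[
\int_{W_n}\mathsf z_n^2f_n\longrightarrow\cI,
\qquad
\int_{W_n}\mathsf z_n^4f_n=O(1).
\]
If $s_n^\pm$ is the wall defining $H_n^\pm$, then, uniformly over bounded shifts,
\[
\frac{f_n(s_n^+)}{1-F_n(s_n^+)}\sim2\sqrt a\,(\log n)^{1/3},
\qquad
\frac{f_n(s_n^-)}{F_n(s_n^-)}\sim\frac{b^2}4(\log n)^{2/3}.
\]
\end{lem}

\begin{proof}
The Laguerre density is log-concave on the convex chamber of ordered eigenvalues. By Pr\'ekopa's theorem, $f_n$, $F_n$ and $1-F_n$ are log-concave. Weak convergence of log-concave laws gives $f_n\to f$ almost everywhere \cite[Proposition~2]{CS}. Since $f$ is smooth and positive, concavity upgrades this to locally uniform convergence of $\log f_n$ and of its derivative.

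Choose $s_0>0$ with $f'(-s_0)>0>f'(s_0)$. For large $n$, the function $\log f_n$ decreases at rate at least $c$ as $s$ moves away from $[-s_0,s_0]$. Consequently $f_n(s)\leq C\ee^{-c\abs s}$, and for $s\geq s_0$,
\[
f_n(s)\geq c\,(1-F_n(s)),\qquad f_n(-s)\geq c\,F_n(-s).
\]
With (E3), this gives $\abs{\log f_n(s)}\leq C(1+\abs s)^3$ for $\abs s\leq\log n$. The derivative of a concave function at $s$ lies between its increments over $[s-1,s]$ and $[s,s+1]$. Hence $\abs{\mathsf z_n(s)}\leq C(1+\abs s)^3$ on $W_n$. Since $\mathsf z_n\to f'/f$ pointwise, dominated convergence proves the first two claims.

By (E3), the convex functions
\[
a\mapsto-\frac{\log(1-F_n(a(\log n)^{2/3}))}{\log n},
\qquad
b\mapsto-\frac{\log F_n(-b(\log n)^{1/3})}{\log n}
\]
converge on $(0,\infty)$ to $\frac43a^{3/2}$ and $b^3/12$. Their derivatives therefore converge locally uniformly, which gives the hazard rates.
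\end{proof}

Call a complex matrix $Y=(Y_{kl})_{k,l\geq-p_n}$ \emph{flat} at level $n$ if its \emph{value} $z=Y_{0,-1}/\delta_n$ satisfies
\begin{equation}\label{eq:flat}
\abs z\leq n^\eta,
\qquad
\abs{Y_{kl}-\delta_nz}\leq\delta_n\,n^{-\epsilon+\eta}\,\omega_n(k)\omega_n(l)
\quad\text{for all }k,l.
\end{equation}
Put $\beta(s)=\exp(-\frac23s_+^{3/2})$. On $W_n$ we have $n^{-1/2}\leq\beta\leq1$.

\begin{lem}[Flatness]\label{lem:flat}
Uniformly for $s\in W_n$, the matrices $\beta(s)^{-2}R_n(s)$, $R_n(s)$ and $Q_n(s)$ satisfy \eqref{eq:flat} with $o(1)$ in place of $\eta$. Moreover,
\begin{equation}\label{eq:mean}
\Bigl\lvert\int_{W_n}Q_n(s)_{kl}\,f_n(s)\dd s\Bigr\rvert
\leq n^{-1+o(1)}\delta_n\,\omega_n(k)\omega_n(l).
\end{equation}
\end{lem}

\begin{proof}
Write $\delta=\delta_n\asymp n^{-1/3}$, $\beta=\beta(s)$, and $\norm g_s^2=g(s)^2+\int_s^\infty g^2$.

\noindent\textbf{Step 1. Modes.}
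Let $\abs k\leq n^{1/3}$. Adding $k$ to both dimensions moves the center by $\sigma_n(k\delta+O(n^{-2/3}))$ and multiplies $\sigma_n$ and $\delta$ by $1+O(n^{-2/3})$. By (E1),
\begin{equation}\label{eq:modes}
\abs{\delta^{-1/2}\varphi_k(x)-\Ai(x-k\delta)}\leq n^{-2/3+o(1)}\ee^{-x_+/8},
\qquad x\geq\min W_n .
\end{equation}
The standard Airy asymptotics show that bounded translates of $\Ai$ and $\Ai'$ have $\norm\cdot_s$ norm at most $n^{o(1)}\beta$. We also have $n^{-2/3}\leq\beta n^{-\epsilon}$ and $\abs k\delta\leq Cn^{-\epsilon}\omega_n(k)$. Therefore
\begin{equation}\label{eq:norms}
\norm{\varphi_0}_s\leq n^{o(1)}\beta\sqrt\delta,
\qquad
\norm{\varphi_k-\varphi_0}_s\leq n^{-\epsilon+o(1)}\beta\sqrt\delta\,\omega_n(k).
\end{equation}
For $\abs k>n^{1/3}$ we have $\norm{\varphi_k}_s^2\leq1+\sigma_n$ and $\omega_n(k)\geq n^2$. So \eqref{eq:norms} holds for every $k$.

\noindent\textbf{Step 2. A lower bound on the intensity.}
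Keep only the modes $-n^{1/3}\leq k<0$ in $K_{nn}(s,s)$. By \eqref{eq:modes} and a Riemann-sum estimate,
\[
K_{nn}(s,s)\geq\int_0^{c}\Ai(s+x)^2\dd x-n^{-1/6+o(1)}\beta^2 .
\]
The Airy asymptotics at $\pm\infty$ bound the integral below by $c'\beta^2/(1+\abs s)$. Hence $K_{nn}(s,s)\geq n^{-o(1)}\beta^2$.

\noindent\textbf{Step 3. Bilinear forms.}
Since $K_{nn}$ is a projection, $\norm{K_{nn}(s,\cdot)}_2^2=K_{nn}(s,s)$. By \eqref{eq:rank-one}, (E2) and Step~2,
\[
\sqrt{F_n/f_n}\;\bigl\lvert g(s)+\langle K_{nn}(s,\cdot),A_sg\rangle\bigr\rvert
\leq n^{o(1)}\beta^{-1}\norm g_s .
\]
Thus the $(k,l)$ entries of $\beta^{-2}R_n$ and of $(F_n/f_n)uu^{\mathsf T}$ are the values at $(\varphi_k,\varphi_l)$ of bilinear forms of norm at most $n^{o(1)}\beta^{-2}$. By \eqref{eq:norms}, both matrices satisfy \eqref{eq:flat} with $o(1)$ in place of $\eta$. The same then holds for $R_n$ and for $Q_n=R_n-(F_n/f_n)uu^{\mathsf T}$.

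The integral in \eqref{eq:mean} is the increment of $F_n\,(R_n)_{kl}$ across $W_n$. At the left endpoint $F_n=n^{-1+o(1)}$, and at the right endpoint $\beta^2=n^{-1}$. This proves \eqref{eq:mean}.
\end{proof}

\subsection{Closed walks}
In the rest of this section, $\T\subseteq[N,\infty)$ is finite and $\epsilon$-separated, and $N$ is large. Such a set has at most $Cx^{1/3}$ elements below $x$. In particular,
\begin{equation}\label{eq:count}
\sum_{n\in\T}n^{-1/2}=o(1).
\end{equation}
Define a symmetric nonnegative matrix on $\T$ by $B_{nm}=(nm)^\eta\sqrt{c_{nm}}$.

\begin{lem}[Walk sums]\label{lem:walks}
Uniformly in $\T$, one has $\norm B_\op=o(1)$ and
\begin{align}
\sum_{r\geq3}\Tr B^r&\leq CN^{-\epsilon/2}S_1(\T)+o(1),\label{eq:walk1}\\
\sum_{r\geq5}\Tr B^r+\sum_{n<m}n^{-\epsilon}B_{nm}^4&\leq CN^{-\epsilon/2}S_2(\T)+o(1).\label{eq:walk2}
\end{align}
\end{lem}

\begin{proof}
Put $t_n=n^{1/3-2\eta}$. For $n<m$ we have $t_m-t_n\leq t_m(m-n)/m$. So \eqref{eq:c-order} gives $B_{nm}\leq C/(t_m-t_n)$. Let $g_n$ be the distance from $t_n$ to the nearest other $t_m$ with $m\in\T$.

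In a closed walk of length $r\geq2$, choose a level $n$ with the smallest $g_n$. The walk stays in $\{m:g_m\geq g_n\}$, a set whose $t$-values are $g_n$-separated. Label this set by consecutive integers. A step that changes the label by $x\neq0$ has weight at most $C/(g_n\abs x)$. The function $\ind_{\{x\neq0\}}/\abs x$ lies in $\ell^{r/(r-1)}(\mathbb Z)$, so its $r$-fold convolution is bounded, by Young's inequality. Hence
\begin{equation}\label{eq:gaps}
\Tr B^r\leq C_r\sum_ng_n^{-r}\leq2C_r\sum_{\substack{n<m\\ \text{consecutive}}}(t_m-t_n)^{-r}.
\end{equation}

Separation gives $t_m-t_n\geq cn^{\epsilon-2\eta}$. Taking a fixed even $r\geq3/\epsilon$ in \eqref{eq:gaps} shows that $\norm B_\op=o(1)$. Consequently $\sum_{r\geq2j+2}\Tr B^r\leq2\Tr B^{2j+2}$. It remains to treat $r\in\{2j+1,2j+2\}$ for $j=1,2$.

Consecutive pairs with $m>2n$ contribute to \eqref{eq:gaps} at most a geometric series with sum $o(1)$. For $m\leq2n$ we have $(t_m-t_n)^{-1}\leq Cn^{2\eta}\sqrt{c_{nm}}$ and $\sqrt{c_{nm}}\leq Cn^{-\epsilon}$. Therefore
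\[
(t_m-t_n)^{-r}\leq Cn^{2r\eta-(r-2j)\epsilon}c_{nm}^j\leq CN^{-\epsilon/2}c_{nm}^j .
\]
This proves the bounds on the traces.

In the last sum of \eqref{eq:walk2}, a pair with $m\leq2n$ contributes at most $CN^{-\epsilon/2}c_{nm}^2$. If $m>2n$, then $B_{nm}^4\leq Cm^{-4/3+8\eta}$. Such pairs contribute at most $C\sum_{m\in\T}m^{-1+8\eta}$ in total, which is $o(1)$ by \eqref{eq:count}.
\end{proof}

\subsection{The likelihood determinant}
Regard $D_{nm}$ as a matrix that is diagonal in the mode index. Let $\cD=(D_{nm})_{n,m\in\T}$, with zero diagonal blocks. Let $Y=\bigoplus_{n\in\T}Y_n$, where $Y_n$ is flat with value $z_n$. Then
\begin{equation}\label{eq:entry}
\abs{(Y_n)_{kl}}\leq2\delta_nn^\eta\,\omega_n(k)\omega_n(l).
\end{equation}
Each step of a closed walk carries one mode index, so the mode sums factor under this bound. By Lemma~\ref{lem:sums}, a step from $n$ to $m$ costs at most $C(nm)^{\eta/2}\sqrt{c_{nm}}\leq B_{nm}$. Thus
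\begin{equation}\label{eq:cycle}
\bigl\lvert\Tr(D_{n_1n_2}Y_{n_2}\cdots D_{n_rn_1}Y_{n_1})\bigr\rvert
\leq B_{n_1n_2}\cdots B_{n_rn_1},
\end{equation}
and the mode sums converge absolutely.

If every $Y_n$ is replaced by the matrix with all entries $\delta_nz_n$, the trace factors exactly. By \eqref{eq:flat}, Lemma~\ref{lem:sums} and the signs in \eqref{eq:D}, for $n<m$ and $j=1,2$,
\begin{equation}\label{eq:two-cycle}
\Tr\bigl[(D_{nm}Y_mD_{mn}Y_n)^j\bigr]=(-c_{nm}z_nz_m)^j+O(n^{-\epsilon}B_{nm}^{2j}).
\end{equation}

Since $\norm B_\op=o(1)$, we may define $\cZ(Y)$ by
\begin{equation}\label{eq:Z}
\log\cZ(Y)=-\sum_{r\geq2}\frac1r\Tr\bigl[(\cD Y)^r\bigr].
\end{equation}
If only the modes $k\leq L$ are kept, this expression gives the finite determinant $\cZ_L(Y)=\det(I-\cD Y)$. By dominated convergence, $\cZ_L(Y)\to\cZ(Y)$ as $L\to\infty$. For fixed $\T$, these determinants are bounded uniformly in $L$ and in flat $Y$.

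\begin{prop}[Distribution function and density]\label{prop:det}
For $s\in\prod_{n\in\T}W_n$,
\begin{equation}\label{eq:cdf}
\Prob(\chi_n\leq s_n\text{ for all }n\in\T)
=\cZ\Bigl(\bigoplus_nR_n(s_n)\Bigr)\prod_nF_n(s_n).
\end{equation}
Almost everywhere on the same box,
\begin{equation}\label{eq:density}
\frac{\mathrm d\Prob_\T}{\mathrm d\Prob_\T^\otimes}(s)=\cZ\Bigl(\bigoplus_nQ_n(s_n)\Bigr).
\end{equation}
\end{prop}

\begin{proof}
By Proposition~\ref{prop:kernel}, the left side of \eqref{eq:cdf} is $\det(I-K)$ on $\bigoplus_nL^2(s_n,\infty)$. Truncate $K$ to the modes $k\leq L$, and let $G,\Pi,R$ be the direct sums of the matrices in \eqref{eq:gram}. The truncated determinant equals
\[
\det\bigl(I-(\Pi+\cD)G\bigr)=\det(I-\cD R)\det(I-\Pi G)=\cZ_L(R)\prod_nF_n(s_n).
\]
Letting $L\to\infty$ proves \eqref{eq:cdf}.

A determinant is affine along a rank-one direction, and $R_n'$ has rank at most one. So, whatever the other blocks are,
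\[
\partial_{s_n}\bigl[F_n\,\cZ_L(\ldots,R_n,\ldots)\bigr]
=f_n\,\cZ_L\Bigl(\ldots,R_n+\frac{F_n}{f_n}R_n',\ldots\Bigr)
=f_n\,\cZ_L(\ldots,Q_n,\ldots).
\]
Apply this at each level in turn. The full mixed derivative of $\cZ_L(R)\prod F_n$ is then $\cZ_L(Q)\prod f_n$. Integrate over an arbitrary sub-box and let $L\to\infty$. Bounded convergence gives \eqref{eq:density}.
\end{proof}

\section{Joint decorrelation}\label{sec:proofs}

\emph{Goal.} We evaluate $\cZ$ for typical samples and for simultaneous tail events. \emph{Obstacle.} At the total variation threshold, the absolute bounds on walks of lengths two and three diverge. \emph{Mechanism.} Centering of the independent blocks supplies the needed cancellation. \emph{Output.} We obtain the two theorems and their corollaries.

\subsection{Total variation}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
In Steps~1--3, take finite $\epsilon$-separated sets $\T=\T_N\subseteq[N,\infty)$ with $S_2(\T)\to S<\infty$.

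\noindent\textbf{Step 1. Centering.}
Let $s_n$, $n\in\T$, be independent, with $s_n$ distributed as $\chi_n$ conditioned on $W_n$. By \eqref{eq:count}, their joint law is within $o(1)$ of $\Prob_\T^\otimes$ in total variation. Put
\[
Y_n=Q_n(s_n)-\E Q_n(s_n).
\]
By Lemma~\ref{lem:flat}, both $Q_n(s_n)$ and $Y_n$ are flat. The values $z_n$ of the $Y_n$ are independent and centered. By \eqref{eq:score}, \eqref{eq:mean} and Lemma~\ref{lem:scores}, uniformly in $n\geq N$,
\[
\E z_n^2=\cI+o(1),\qquad\E z_n^4=O(1).
\]

By \eqref{eq:mean}, the entries of $\E Q_n(s_n)$ obey \eqref{eq:entry} with an extra factor $n^{-1}$. Replacing one factor at a time in \eqref{eq:Z}, we find
\[
\Bigl\lvert\log\cZ\Bigl(\bigoplus_nQ_n(s_n)\Bigr)-\log\cZ(Y)\Bigr\rvert
\leq\sum_{n\in\T}n^{-1}\sum_{r\geq2}(B^r)_{nn}=o(1).
\]

\noindent\textbf{Step 2. Walks of length at least three.}
By \eqref{eq:cycle} and \eqref{eq:walk2}, the terms with $r\geq5$ in \eqref{eq:Z} sum to $o(1)$. Two walks with no common level give independent contributions. Hence, for $r=3,4$,
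\[
\Var\Tr\bigl[(\cD Y)^r\bigr]\leq r^2\sum_n\bigl((B^r)_{nn}\bigr)^2\leq r^2\Tr B^{2r}=o(1).
\]
A walk that visits some level exactly once has mean zero. This covers all walks of length three, and all walks of length four except those alternating between two levels. By \eqref{eq:two-cycle} and \eqref{eq:walk2},
\[
\E\Tr\bigl[(\cD Y)^4\bigr]=2\sum_{n<m}c_{nm}^2\,\E z_n^2\,\E z_m^2+o(1)=2\cI^2S+o(1).
\]
So the terms with $r\geq3$ in \eqref{eq:Z} add up to $-\frac12\cI^2S+o(1)$ in probability.

\noindent\textbf{Step 3. Walks of length two.}
The term $r=2$ in \eqref{eq:Z} equals $\sum_{n<m}(c_{nm}z_nz_m+U_{nm})$, where
\[
U_{nm}=-\Tr(D_{nm}Y_mD_{mn}Y_n)-c_{nm}z_nz_m .
\]
Each $U_{nm}$ is bilinear in the centered blocks $Y_n,Y_m$. These variables are therefore orthogonal in $L^2$. By \eqref{eq:two-cycle} and \eqref{eq:walk2}, their sum has second moment at most $C\sum_{n<m}n^{-2\epsilon}B_{nm}^4=o(1)$.

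The form $\sum_{n<m}c_{nm}z_nz_m$ has variance $\cI^2S+o(1)$. Its coefficient matrix has operator norm at most
\begin{equation}\label{eq:rows}
\max_n\sum_mc_{nm}\leq\max_n(B^2)_{nn}=o(1).
\end{equation}
We apply de Jong's theorem \cite[Theorem~5.2]{dJ}. It states, in particular, that a quadratic form with zero diagonal in independent standardized variables with uniformly bounded fourth moments is asymptotically normal if the operator norm of its matrix is negligible compared with the Hilbert--Schmidt norm. This covers $S>0$. For $S=0$ the form tends to zero in $L^2$.

Let $\mathcal L=\mathrm d\Prob_\T/\mathrm d\Prob_\T^\otimes$ and $\varsigma=\cI\sqrt S$. By \eqref{eq:density} and the three steps, under $\Prob_\T^\otimes$,
\[
\log\mathcal L\ \Longrightarrow\ \varsigma\mathcal N-\tfrac12\varsigma^2,
\]
where $\mathcal N$ is standard normal. The function $(1-x)_+$ is bounded and continuous on $[0,\infty)$, so
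\[
\Delta(\T)=\E^\otimes(1-\mathcal L)_+\longrightarrow
\E\bigl(1-\ee^{\varsigma\mathcal N-\varsigma^2/2}\bigr)_+=2\Phi(\varsigma/2)-1 .
\]

\noindent\textbf{Step 4. Uniformity.}
The quantity $\Delta$ is monotone under inclusion. By \eqref{eq:rows}, deleting one level changes $S_2$ by $o(1)$. So if $S_2(\T_N)\to\infty$, then for every finite $S$ there are subsets along which $S_2\to S$. It follows that $\Delta(\T_N)\to1$. Passing to subsequences now proves \eqref{eq:tv} uniformly over finite sets. For an infinite set, both $\Delta$ and $S_2$ are the increasing limits of their values on initial segments. This proves \eqref{eq:tv} in general.

\noindent\textbf{Step 5. The dichotomy.}
Put $\T^{\geq N}=\T\cap[N,\infty)$. For each fixed $n$, \eqref{eq:c-order} gives $\sum_mc_{nm}^2<\infty$. If $S_2(\T)=\infty$, then $S_2(\T^{\geq N})=\infty$ for all $N$. Thus $\Delta(\T)\geq\Delta(\T^{\geq N})\to1$, which proves singularity.

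If $S_2(\T)<\infty$, then $\Delta(\T^{\geq N})\to0$. The full spectra form a Markov chain with transition densities \cite[Propositions~2.2 and~2.3]{Y}. Hence, given all spectra at levels at least $N$, the vector $(\chi_n)_{n<N}$ almost surely has a Lebesgue density. Each $f_n$ is positive on the range of $\chi_n$, so this conditional law is absolutely continuous with respect to the product of the marginals.

Let $\Prob_\T^\otimes(A)=0$, and consider the sections of $A$ obtained by fixing the coordinates in $\T^{\geq N}$. By Fubini's theorem they are null outside a $\Prob^\otimes_{\T^{\geq N}}$-null set $A'$. Therefore
\[
\Prob_\T(A)\leq\Prob_{\T^{\geq N}}(A')\leq\Delta(\T^{\geq N})\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Simultaneous tail events}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Since $\kappa_\pm<1$, the walls $s_n^\pm$ lie in $W_n$. Suppose first that $\lambda<\infty$, so that $S_1(\T_N)\to0$. On $[N,wN]$ we have $n^{-\epsilon}B_{nm}^2\leq Cc_{nm}$. By \eqref{eq:walk1}, \eqref{eq:cycle} and \eqref{eq:two-cycle}, uniformly over flat blocks,
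\begin{equation}\label{eq:first-order}
\log\cZ(Y)=\sum_{n<m}c_{nm}z_nz_m+o(1).
\end{equation}

\noindent\textbf{Step 1. Lower events.}
By \eqref{eq:cdf}, $\mathcal R^-=\cZ(Y)$ with $Y_n=R_n(s_n^-)$. By \eqref{eq:score} and Lemma~\ref{lem:scores}, $z_n\sim\frac14b^2(\log N)^{2/3}$ uniformly. Hence $\log\mathcal R^-\to\lambda$.

\noindent\textbf{Step 2. Upper events.}
Evaluate all one-level quantities at $s_n^+$. Put $v_n=1-F_n$, which equals $\beta^2n^{o(1)}$ by (E3). For $\abs{\zeta_n}\leq3$, the blocks $Y_n=\zeta_nR_n/v_n$ are flat by Lemma~\ref{lem:flat}.

Apply inclusion--exclusion, using \eqref{eq:cdf} for every subset of $\T_N$. This shows that $\mathcal R^+$ is obtained from $\cZ(Y)$ by applying, in each variable $\zeta_n$, the functional
\[
g\longmapsto\frac{g(0)-F_n\,g(v_n)}{v_n}.
\]
The functional sends $1$ to $1$, and it sends $\zeta^r$ to $e_r=-F_nv_n^{r-1}\in[-1,0]$ for $r\geq1$. On polynomials it therefore agrees with integration over the circle $\abs\zeta=3$ against the density
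\[
1+2\operatorname{Re}\sum_{r\geq1}e_r\zeta^{-r}\geq0
\]
relative to the uniform probability measure. Let the $\zeta_n$ be independent with these laws. Applying the representation to the polynomials $\cZ_L$ and letting $L\to\infty$ gives $\mathcal R^+=\E\cZ(Y)$.

By \eqref{eq:score}, $z_n=\zeta_n\ell_nf_n/(F_nv_n)$. Since $\E\zeta_n=-F_n$, Lemma~\ref{lem:scores} gives
\[
\E z_n\sim-2\sqrt a\,(\log N)^{1/3},\qquad\abs{z_n}\leq C(\log N)^{1/3}.
\]
The sum in \eqref{eq:first-order} is thus bounded, and its mean tends to $\lambda$. Only pairs sharing a level are correlated, and $\sum_mc_{nm}\leq CN^{-2\epsilon}$ by \eqref{eq:c-order}. So its variance is at most $C(\log N)^{4/3}N^{-2\epsilon}S_1=o(1)$. Bounded convergence gives $\mathcal R^+\to\ee^\lambda$.

\noindent\textbf{Step 3. The case $\lambda=\infty$.}
Refine the path into single row and column additions, starting from the $1\times1$ corner. By \cite[Proposition~2.3]{Y}, the joint density of the ordered spectra is a product of one-variable factors, indicators $\ind_{\{x>y\}}$, and factors $(x-y)_+$ from the terminal Vandermonde determinant. Each factor is log-supermodular. The FKG inequality \cite{KR} therefore shows that two increasing events, or two decreasing events, are positively correlated. Consequently,
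\begin{equation}\label{eq:fkg}
1\leq\mathcal R^\pm(\T')\leq\mathcal R^\pm(\T)\qquad\text{for all finite }\T'\subseteq\T .
\end{equation}
Deleting one level changes $\lambda_N^\pm$ by at most $C(\log N)^{4/3}N^{-2\epsilon}$. So for every finite $\lambda'$ there are subsets of $\T_N$ with limit $\lambda'$. By Steps~1 and~2, $\liminf\mathcal R^\pm(\T_N)\geq\ee^{\lambda'}$.
\end{proof}

\subsection{Grids and power sequences}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Suppose that $h\geq N^{7/10}$. Then the grid is $\frac1{40}$-separated for large $N$. By \eqref{eq:c-order}, $S_2\leq CN^{11/3}h^{-5}$ and $S_1\leq CN^{7/3}h^{-3}$, with matching lower bounds when $h=o(N)$. The equivalences follow from the two theorems along subsequences.

If $h<N^{7/10}$, pass to a subgrid with spacing in $[N^{7/10},2N^{7/10}]$. Monotonicity of $\Delta$ and \eqref{eq:fkg} give $\Delta\to1$ and $\mathcal R^\pm\to\infty$.

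Finally, let $M_n=\gamma n+O(1)$ and $h\sim tN^{11/15}$. Uniformly on the grid,
\[
c_{nm}\sim(1+\gamma^{-1/2})^{4/3}\frac{(nm)^{2/3}}{(m-n)^2}.
\]
Summing first over the pairs with $m-n=jh$ gives
\[
S_2\sim(1+\gamma^{-1/2})^{8/3}\,h^{-5}\sum_{j\geq1}j^{-4}\int_N^{wN}x^{8/3}\dd x,
\]
which has the stated limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Suppose that an increasing integer sequence satisfies $n_j\asymp j^\alpha$ and $n_{j+1}-n_j\asymp j^{\alpha-1}$ with $\alpha>3$. It is eventually $\epsilon$-separated for any $0<\epsilon<1/3-1/\alpha$. By \eqref{eq:c-order},
\[
S_2\asymp\sum_{i<j}\frac{(ij)^{4\alpha/3}}{j^{4\alpha-4}(j-i)^4}\asymp\sum_jj^{4-4\alpha/3}.
\]
This is finite exactly when $\alpha>15/4$, so Theorem~\ref{thm:tv} settles the case $\alpha>3$. For $1\leq\alpha\leq3$, keep only the indices $j=\lfloor i^{7/(2\alpha)}\rfloor$. The resulting levels form a sequence of the above type with exponent $7/2$. Singularity on these coordinates implies singularity on all of them.
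\end{proof}

\appendix

\section{Determinant-chain algebra}\label{app:kernel}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
We use virtual states as in \cite[Section~2]{Y}, with transfer kernels chosen to be diagonal in the modes. Join the $1\times1$ corner to the given rectangles by single row and column additions, indexed by $t=0,\ldots,T$. Let $p(t)$ be the smaller dimension at time $t$, and put $P=p(T)$.

At time $t$, adjoin to $(0,\infty)$ one atom for each index $-P\leq k<-p(t)$, and let $\psi^t_k$ be its indicator. If the current rectangle is $r\times r'$, put $\psi_k^t=\psi_{r+k,r'+k}$ for $k\geq-p(t)$. These functions form an orthonormal basis. Let $\Omega_t$ be the Slater determinant of $(\psi_k^t)_{-P\leq k<0}$.

Suppose that step $t$ increases the side $r$ by one, and put $\nu=r-r'$. Let $\mathsf T_t$ be the operator
\[
\psi_k^t\mapsto(r+1+k)^{-1/2}\psi_k^{t+1}\quad(k\geq-p(t)),
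\qquad
\psi_k^t\mapsto\psi_k^{t+1}\quad(k<-p(t)).
\]
We claim that its kernel from real $x$ to real $y$ is
\begin{equation}\label{eq:transfer}
\mathsf T_t(x,y)=\ee^{(x-y)/2}x^{\nu/2}y^{-(\nu+1)/2}
\bigl[\ind_{\{x<y\}}-\ind_{\{\nu<0\}}\Prob(\Gamma>x)\bigr],
\end{equation}
where, for $\nu<0$, the variable $\Gamma$ has the gamma law with shape $\abs\nu$.

To see this, use the series
\[
\psi_{r,r'}(x)=\frac{\ee^{-x/2}}{\sqrt{r!\,r'!}}\sum_j(-1)^jj!\binom rj\binom{r'}jx^{(r+r')/2-j}.
\]
It shows that, for $k\geq-p(t)$, the polynomial $g(y)=\ee^{y/2}y^{(\nu+1)/2}\psi_k^{t+1}(y)$ satisfies
\[
g'(x)=\sqrt{r+1+k}\;\ee^{x/2}x^{\nu/2}\psi_k^t(x).
\]
If $\nu\geq0$, then $g(0)=0$. If $\nu<0$, then $\E g(\Gamma)=0$ by Laguerre orthogonality. In both cases, integrating $g'(x)$ against the bracket in \eqref{eq:transfer} returns $g(y)$. This proves the claim. Formula \eqref{eq:transfer} also gives
\[
\abs{\mathsf T_t(x,y)}\leq C_\nu\abs{x-y}^{-1/2}\ee^{-\abs{x-y}/4}.
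\]
So $\abs{\mathsf T_t}$ is bounded on $L^2$, and the chain integrals below converge absolutely.

Consider $\Omega_0\prod_t\det[\mathsf T_t]\,\Omega_T$. By induction on $t$, it vanishes unless every atom is occupied at every time. When $\nu<0$, the subtracted term in \eqref{eq:transfer} is proportional to the row $\psi^{t+1}_{-p(t)-1}(y)$ of the atom that becomes real. That term can therefore be deleted from the determinant. After the one-variable factors are removed, what remains is the usual determinant for the interlacing indicator. Hence $\det[\mathsf T_t]\,\Omega_{t+1}(y)/\Omega_t(x)$ is a constant multiple of
\[
\ind_{\{x,y\text{ interlace}\}}\,
\ee^{\sum x_i-\sum y_j}\,
\frac{\prod_{i<j}(y_i-y_j)}{\prod_{i<j}(x_i-x_j)}
\prod_ix_i^{\min(\nu,0)}\prod_jy_j^{\max(-\nu-1,0)}.
\]
Up to normalization, this is the transition density of \cite[Proposition~2.3]{Y}. Since $\Omega_0^2$ is proportional to the initial density, the product is proportional to the joint density of the spectra.

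Apply the Eynard--Mehta theorem \cite{EM}, in the form \cite[Lemma~2.1]{Y}. The moment matrix is diagonal, because each $\mathsf T_t$ is diagonal in the modes. Put $\pi_n(k)=\sqrt{(n+k)!\,(M_n+k)!}$, and index the modes by levels rather than times. On real arguments, the resulting $(n,m)$ block is
\[
\sum_{k\geq-\min(p_n,p_m)}
\bigl(\ind_{\{k<0\}}-\ind_{\{n<m\}}\bigr)\frac{\pi_n(k)}{\pi_m(k)}\,\psi^n_k(x)\psi^m_k(y).
\]
Multiplying $\pi_n$ by the constant $(nM_n)^{1/4}/\sqrt{n!\,M_n!}$ is a gauge change, and it produces the coefficients \eqref{eq:D}. For fixed $n,m$ with $m-n\geq3$, these coefficients are $O(k^{-3/2})$. The series therefore converge uniformly and in trace norm. Rescaling each level completes the proof.
\end{proof}

\end{document}
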